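\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Pen}{\mathcal{P}_{\lambda}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{Minimax Rates for High-dimensional Additive Models with Arbitrary Errors and Outliers in Responses and Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse additive models allow nonparametric regression with many more covariates than observations. A recent robust method for these models has a convergence rate that requires sub-Weibull errors, a fixed number of nonzero components and a sample drawn exactly from the model. We remove the three restrictions and determine the optimal rate. Suppose that $q$ of the $p$ components are nonzero and have H\"older smoothness $d>1/2$, and that a fraction $\varepsilon$ of the observations, covariates included, is corrupted. We show that the minimax squared error is of order
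\[
q\,n^{-2d/(2d+1)}+\frac{q\log p}{n}+\varepsilon^{(2d+1)/(d+1)}
\]
whenever this quantity is below a constant. No logarithmic factor is lost, and the contamination term does not grow with $q$. The errors are independent of the covariates but need no moments, symmetry or density. Our estimator trims leverage points and then solves a convex problem. It runs in polynomial time when only responses are corrupted. For covariates with a bounded density, a semidefinite version also handles corrupted covariates in polynomial time and lets $q$ grow polynomially. A thresholding step gives variable selection, and Sobolev classes are covered as well.
\end{abstract}

\section{Introduction}

An additive model describes a multivariate regression function through univariate components, each of which can be estimated at the one-dimensional rate \cite{stone}. For a response $Y$ and covariates $X=(X_1,\ldots,X_p)\in[0,1]^p$, the model is
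\begin{equation}\label{eq:model}
Y=\mu+\sum_{j=1}^p g_j(X_j)+\xi,\qquad \int_0^1 g_j(x)\,dx=0,
\end{equation}
where the error $\xi$ is independent of $X$. When $p$ is large, one assumes that at most $q$ components are nonzero and fits the model with a group penalty \cite{meier,huang,ky,rwy,tz}. For Gaussian errors and components of smoothness $d$, the minimax squared error from $n$ observations is of order $qn^{-2d/(2d+1)}+q\log(p/q)/n$ \cite{rwy}. Penalized quantile regression has comparable guarantees, with conditions on the density of the response in place of moment conditions \cite{lv}.

Our starting point is the robust method of Chatla and Mandal \cite{cm}, which combines $m_n$ B-splines per covariate, the density power divergence (DPD) loss and a nonconcave penalty. Their main result (Theorem 2 there) takes $q$ fixed, $d>2$ and sub-Weibull errors of index $\alpha$. It states that some local minimizer sets all null components to zero and gives its convergence rate. For $m_n\asymp n^{1/(2d+1)}$, the resulting squared error is
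\begin{equation}\label{eq:cm}
O_p\Big(n^{-2d/(2d+1)}\log(pm_n)+n^{-4d(1-\alpha^*)/(2d+1)}\{\log(pm_n)\}^{2/\alpha}\Big),
\end{equation}
where $\alpha^*=\max(0,1-1/\alpha)$. In this bound $\log p$ multiplies the nonparametric rate, and heavier tails reduce the admissible dimension. Moreover, every observation must follow the model, so the theorem does not say how much harm a given fraction of arbitrary outliers can do.

That question has been studied mainly for unstructured regression. Zhao and Wan \cite{zw} consider a Lipschitz function, sub-exponential errors and a fraction $\varepsilon$ of corrupted responses. In one dimension they obtain $n^{-2/3}+\varepsilon^{3/2}$, with upper and lower bounds that agree up to logarithms. This is the closest precedent for our contamination term. Local medians and smoothing splines are studied in \cite{du,moradi}, and powers of $\varepsilon$ that depend on the smoothness also arise in density estimation \cite{uppal}. Recently, Li and Neykov \cite{ln} treated general star-shaped classes with corrupted responses and covariates. Their contamination term is $\varepsilon$, which is sharp when the errors have finite variance and may depend on $X$. It improves to $\varepsilon^2\log^2(e/\varepsilon)$ if the errors are sub-Gaussian and differences of regression functions are sub-Gaussian relative to their $L_2$ norms. The latter condition fails for our classes, which contain narrow bumps. To our knowledge, the minimax rate of the sparse additive model under contamination has not been determined.

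This paper makes two contributions.
\begin{itemize}
\item We find that rate up to constants, for dependent covariates, growing $q$ and arbitrary error distributions. Its contamination term is the same as for a single component. In the setting of \cite{cm}, an explicit estimator removes all null components and improves \eqref{eq:cm} to $O_p(n^{-2d/(2d+1)}+n^{-1}\log p)$.
\item We attain the rate in polynomial time for every $q$ when only responses are corrupted. Under the design condition of \cite{cm}, we also attain it in polynomial time with corrupted covariates, as long as $q$ is at most a small power of $n/\log(ep)$.
\end{itemize}

Section \ref{sec:back} describes the contamination model and the loss, and Section \ref{sec:method} defines the estimator. The theorems are in Section \ref{sec:results}, and Section \ref{sec:summary} discusses what remains open. The lemmas and proofs are in the Supplementary Material that follows the references.

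\section{Background}\label{sec:back}

\subsection{Contamination}
Let $P$ be the distribution of $(X,Y)$ in \eqref{eq:model}. We observe $n\ge2$ independent vectors $(X^{(i)},Y^{(i)})$ from a distribution $Q$ on $[0,1]^p\times\mathbb R$ whose total variation distance from $P$ satisfies $\TV(Q,P)\le\varepsilon$. This includes Huber's mixtures $Q=(1-\varepsilon)P+\varepsilon Q'$ with $Q'$ arbitrary. We call the contamination \emph{vertical} if $X$ has the same distribution under $P$ and $Q$. Vertical outliers affect only the responses, but they may be concentrated in any part of the covariate space.

\subsection{Pairwise Differences}
A loss that limits the influence of large residuals need not have its expected value minimized at zero when the errors are skewed. Differencing is a familiar remedy \cite{hp,pjl}. Put $N=\lfloor n/2\rfloor$ and, for $i=1,\ldots,N$, define
\[
\widetilde Y_i=Y^{(2i-1)}-Y^{(2i)},\qquad D_if=f(X^{(2i-1)})-f(X^{(2i)}).
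\]
For an uncorrupted pair, the intercept cancels and the error becomes symmetric. We use the pseudo-Huber loss $V(t)=\sqrt{1+t^2}$, which is even, convex and $1$-Lipschitz, with $V''>0$ everywhere. We do not estimate $\mu$, which is not identified unless a centering of $\xi$ is specified.

\section{Methodology}\label{sec:method}

The smoothness of the components is described by $d=r+u>1/2$, where $r\ge0$ is an integer and $u\in(0,1]$, by an index $s\in[2,\infty]$, and by a radius $L>0$ (see Assumption \ref{a:smooth}). The H\"older case is $s=\infty$. Throughout,
\[
a=d-\frac1s,\qquad \gamma=\frac{2a+1}{a+1},\qquad \rho_n^2=n^{-2d/(2d+1)}+\frac{\log p}{n}.
\]

\subsection{Spline Basis}
For $l\ge0$, let $\G_l$ be the space of functions with zero integral that are polynomials of degree at most $r$ on each of the $2^l$ dyadic intervals of $[0,1]$. Let $\Pi_l$ be the orthogonal projection of $L_2[0,1]$ onto $\G_l$. The orthogonal complement of $\G_l$ in $\G_{l+1}$ has an orthonormal basis $\{B_{li}:1\le i\le (r+1)2^l\}$, obtained by rescaling $r+1$ fixed functions to each dyadic interval \cite{alpert}. We measure roughness by the seminorm
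\[
J(f)=\sup_{l\ge0}2^{l(a+1/2)}\|\beta_l(f)\|_{\ell^s},\qquad \beta_l(f)=\Big(\int_0^1 fB_{li}\Big)_i .
\]
Let $\G$ consist of the functions in $L_2[0,1]$ with zero integral and $J(f)<\infty$, each identified with the uniform limit of $\Pi_lf$. For an additive function $f(x)=\sum_jf_j(x_j)$ with $f_j\in\G$, we write
\[
\|f_j\|^2=\int_0^1f_j^2,\qquad \|f\|^2=\sum_{j=1}^p\|f_j\|^2 .
\]

\subsection{Penalized Criterion}
We use a penalty on both size and roughness, as in \cite{meier,ky,rwy,tz}:
\[
\Pen(f)=\sum_{j=1}^p\{\lambda\|f_j\|+\lambda^2J(f_j)\}.
\]
Let $I\subset\{1,\ldots,N\}$ be a set of retained pairs, and let $l_n$ be the smallest integer with $2^{l_na}\ge n$. The estimator $\widehat g$ is any minimizer of
\begin{equation}\label{eq:crit}
F(f)=\frac1N\sum_{i\in I}V(\widetilde Y_i-D_if)+A\,\Pen(f)
\quad\text{subject to}\quad f_j\in\G_{l_n},\ \ J(f_j)\le L_0\ \text{ for all } j.
\end{equation}
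Here $A$ is a constant and $L_0=C_0L$, with $C_0$ from Fact 1 below. This is a convex problem in $O(pn^{1/a})$ variables, and it is enough to solve it to accuracy $1/n$.

\subsection{Trimming Algorithm}\label{sec:trim}
Although the covariates are bounded, one covariate vector can lie on the peaks of $q$ components at once. Its influence on \eqref{eq:crit} then grows with $q$. We choose $I$ to exclude such points. The plan of filtering the covariates before a Huber-type fit is taken from work on linear regression \cite{pjl}. Set
\[
\delta=\sqrt q\,\lambda,\qquad k=\lfloor n(2\varepsilon+\lambda^2)\rfloor,
\]
and let $\F$ be the class of additive functions with components in $\G$ such that
\[
\|f\|_{\F}:=\max\Big\{\frac{\|f\|}{\delta},\ \frac{\Pen(f)}{\delta^2},\ \max_jJ(f_j)\Big\}\le1 .
\]
The leverage of $I$ is
\[
\Lambda(I)=\sup_{f\in\F}\ \max_{O\subset I,\ |O|\le k}\ \frac1N\sum_{i\in O}|D_if| .
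\]
Small leverage is a form of the resilience condition of \cite{scv}.

\medskip
\emph{Exact trimming.} Choose $I$ to minimize $\Lambda(I)$ subject to $|I|\ge N-k$. This is a combinatorial search.

\medskip
\emph{Semidefinite trimming.} Let $v=\lceil a+1\rceil$, and let $m=2^l$ be the smallest power of two with $m\ge q^{1/a}\delta^{-2/(2a+1)}$. Let $\mathbf B_l(x)$ be the vector of values at $x$ of an orthonormal basis of $\G_l$. For each set $T$ of $v$ distinct coordinates, put $\Psi_T(x)=\bigotimes_{j\in T}\mathbf B_l(x_j)$, and stack these vectors into $\Psi(x)$. Minimize $t$ over $t\in\mathbb R$, $w\in[0,1]^n$ and symmetric block matrices $\Gamma=(\Gamma_{TT'})$, subject to
\begin{equation}\label{eq:sdp}
\begin{gathered}
\frac1n\sum_{i=1}^nw_i\Psi(X^{(i)})\Psi(X^{(i)})^\top\preceq t\,\mathrm{Id}+\Gamma,\\
\max_{T,T'}\|\Gamma_{TT'}\|_{\rm op}\le tq^{-v},\qquad \sum_{i=1}^nw_i\ge n-k .
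\end{gathered}
\end{equation}
Retain the pairs in which both observations have weight at least $1/2$. If $p<v$, retain all pairs.

For fixed $d$ and $s$, \eqref{eq:sdp} is a semidefinite program of size polynomial in $n$ and $p$. It does not use the distribution of $X$. Programs based on second and higher moments are established tools in robust sparse estimation \cite{bdls,dkkpp}. We use only products over distinct coordinates, which allows us to control the tails of $f(X)$ through elementary symmetric polynomials, a device familiar from \cite{sss}.

\section{Asymptotic Results}\label{sec:results}

The bounds below hold for finite $n$, so $p$, $q$ and $\varepsilon$ may vary with $n$. We work under the following conditions.

\begin{assumption}\label{a:smooth}
Each $g_j$ belongs to the class $\mathcal H$ of continuous functions $f$ on $[0,1]$ with zero integral whose $r$-th weak derivative satisfies
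\[
\|f^{(r)}(\cdot+t)-f^{(r)}\|_{L_s[0,1-t]}\le Lt^u,\qquad 0<t<1 .
\]
\end{assumption}

\begin{assumption}\label{a:design}
There is $K\ge1$ for which the following hold under $P$.

(i) For all bounded $f_1,\ldots,f_p$ with zero integrals,
\[
K^{-1}\sum_j\|f_j\|^2\le\Var\Big\{\sum_jf_j(X_j)\Big\}\le K\sum_j\|f_j\|^2 .
\]

(ii) There are probability measures $\pi_j$ on $[0,1]$, with densities at most $K$, such that for all bounded $u_1,\ldots,u_p\ge0$,
\[
\E\prod_ju_j(X_j)\le K\prod_j\Big(\int u_j^K\,d\pi_j\Big)^{1/K}.
\]
\end{assumption}

\begin{assumption}\label{a:sparse}
At most $q$ components are nonzero, where $q\ge1$.
\end{assumption}

\begin{assumption}\label{a:error}
The error is independent of $X$. For some $\sigma>0$ and $\omega\in(0,1/2]$, it satisfies $\PP(|\xi-\xi'|\le\sigma)\ge\omega$, where $\xi'$ is an independent copy of $\xi$.
\end{assumption}

Assumption \ref{a:smooth} gives the H\"older class of \cite{cm} when $s=\infty$, and the Sobolev class $\int (f^{(d)})^2\le L^2$ when $s=2$ and $d$ is an integer. Assumption \ref{a:design} holds if the joint density of $X$ lies between $1/K$ and $K$, which is the condition of \cite{cm}; take each $\pi_j$ to be uniform. It also holds for independent covariates with marginal densities between $1/K$ and $K$. A third example is a Gaussian copula whose correlation matrix has eigenvalues in $[1/K,K]$; see \cite{gz} for (i) and \cite[Theorem 1]{cdp} for (ii). By (i), the loss $\|\widehat g-g\|^2$ is equivalent to $\sum_j\Var\{\widehat g_j(X_j)-g_j(X_j)\}$ for a new $X$, a quantity that does not depend on how the components are centered. In Assumption \ref{a:sparse}, $q$ is only an upper bound and may exceed $p$. Every error distribution meets the inequality in Assumption \ref{a:error} for some $\sigma$. In particular, Cauchy errors, skewed errors and normal errors with a shifted mixture component are all covered with $\varepsilon=0$.

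We use two standard facts about the basis, with constants depending only on $d$ and $s$. They are verified in the Supplementary Material.
\begin{itemize}
\item[] \emph{Fact 1.} If $f\in\mathcal H$, then $f\in\G$ and $J(f)\le C_0L$.
\item[] \emph{Fact 2.} For $f\in\G$, $l\ge0$ and $0<t\le1$,
\begin{gather}
\|\beta_l(f)\|_{\ell^2}\le C2^{-ld}J(f),\quad \|f-\Pi_lf\|_\infty\le C2^{-la}J(f),\quad \sup_x\|\mathbf B_l(x)\|_{\ell^2}^2\le C2^l,\label{eq:fact2}\\
\|f\|_\infty\le Ct^{-1/(2a+1)}\{\|f\|+tJ(f)\}.\label{eq:interp}
\end{gather}
\end{itemize}

Our main result bounds the error of every solution of \eqref{eq:crit}. Put $c_*=2a^2/\{v(2a+1)^2\}$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{a:smooth}--\ref{a:error} hold and $\TV(Q,P)\le\varepsilon$. There is $A_0=A_0(d,s,L,K)$ such that, for each $A\ge A_0$, there are positive constants $M$ and $\delta_0$, depending only on $(A,d,s,L,K,\sigma,\omega)$, with the following property. Let
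\[
\lambda\ge\rho_n,\qquad \varepsilon^\gamma\le\delta^2=q\lambda^2\le\delta_0^2,
\]
and assume one of the following:
\begin{itemize}
\item[(a)] $I$ is chosen by exact trimming;
\item[(b)] all pairs are retained, and the contamination is vertical;
\item[(c)] all pairs are retained, and $\varepsilon^\gamma\le\lambda^2$;
\item[(d)] $I$ is chosen by semidefinite trimming, $X$ has a density at most $K$ under $P$, and $q\le\rho_n^{-c_*}$.
\end{itemize}
Then $\|\widehat g-g\|\le M\delta$ with probability at least $1-4\exp(-n\rho_n^2)$. In particular, in cases (a), (b) and (d), the choice $\lambda^2=\rho_n^2+\varepsilon^\gamma/q$ gives
\begin{equation}\label{eq:rate}
\sum_{j=1}^p\|\widehat g_j-g_j\|^2\le M^2\Big(q\,n^{-2d/(2d+1)}+\frac{q\log p}{n}+\varepsilon^\gamma\Big).
\end{equation}
\end{theorem}

The three terms in \eqref{eq:rate} are the costs of estimating $q$ functions, of finding them among $p$ candidates, and of the outliers. The exponent $\gamma$ equals $(2d+1)/(d+1)$ for H\"older classes and $4d/(2d+1)$ for Sobolev classes. Cases (b)--(d) take polynomial time. Case (c), with $\lambda^2=\rho_n^2+\varepsilon^\gamma$, gives $q(\rho_n^2+\varepsilon^\gamma)$, so trimming is unnecessary for bounded $q$. The proof uses only that the data differ from a sample from $P$ in at most $k$ observations. The theorem therefore also covers an adversary who inspects such a sample and replaces $\varepsilon n$ observations, or $\varepsilon n$ responses in case (b).

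The next theorem shows that all three terms are needed.

\begin{theorem}\label{thm:lower}
Fix any distribution of $X$ that satisfies Assumption \ref{a:design}, and let $\xi\sim N(0,\sigma^2)$. Suppose that $1\le q\le p$, $q\rho_n^2\le1$ and $0\le\varepsilon<1$. There is $c=c(d,s,L,K,\sigma)>0$ such that every estimator $\check g$ satisfies
\[
\sup_{\mu,g,Q}\ \PP\big\{\|\check g-g\|^2\ge c\,(q\rho_n^2+\varepsilon^\gamma)\big\}\ge\frac12 .
\]
The supremum is over all $\mu$, all $g$ satisfying Assumptions \ref{a:smooth} and \ref{a:sparse}, and all $Q$ with $\TV(Q,P)\le\varepsilon$. The bound remains true if $Q$ is restricted to vertical contamination, or to Huber's mixtures.
\end{theorem}

The uncontaminated part of Theorem \ref{thm:lower} follows the argument of \cite{rwy}. The contamination part applies the two-point principle of \cite{cgr} to a narrow bump, as \cite{zw} does for Lipschitz functions. We note that Theorem 3.1 in the arXiv version of \cite{gao} states a contamination term $\varepsilon^2$ for a univariate Sobolev ball under Huber's model. That statement is incompatible with the two-point bound for such a bump.

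The smoothness constraint in \eqref{eq:crit} matters even for one H\"older component. Take a uniform covariate and normal errors, and consider an estimator in the span of $m_n$ equally spaced B-splines that is equivariant under the addition of a spline to the response. The unpenalized DPD estimator is an example. Adding a multiple of one B-spline with integral $\sigma\varepsilon$ moves $P$ by at most $\varepsilon$ in total variation, and it moves the estimate by order $m_n\varepsilon^2$ in squared norm. The worst-case approximation error is at least of order $m_n^{-2d}$. Thus no choice of $m_n$ gives less than order $\varepsilon^{4d/(2d+1)}$, which exceeds $\varepsilon^{(2d+1)/(d+1)}$.

For variable selection, define $\widetilde g_j=\widehat g_j\,1\{\|\widehat g_j\|>M\delta\}$.

\begin{corollary}\label{cor:select}
Under the conditions of Theorem \ref{thm:upper}, let $q_1$ be the number of $j$ with $0<\|g_j\|\le2M\delta$. With probability at least $1-4\exp(-n\rho_n^2)$, we have $\widetilde g_j=0$ whenever $g_j=0$, $\widetilde g_j\ne0$ whenever $\|g_j\|>2M\delta$, and
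\[
\|\widetilde g-g\|^2\le(1+4q_1)M^2\delta^2 .
\]
In particular, let $q$ be fixed, $\log p=o(n)$ and $\varepsilon\to0$. Retain all pairs and take $\lambda^2=\rho_n^2+\varepsilon^\gamma$. Then all null components are estimated by zero with probability tending to one, and
\[
\sum_{j=1}^p\|\widetilde g_j-g_j\|^2=O_p\Big(n^{-2d/(2d+1)}+\frac{\log p}{n}+\varepsilon^\gamma\Big).
\]
\end{corollary}

With $\varepsilon=0$, Corollary \ref{cor:select} gives both conclusions of the main theorem of \cite{cm} for a different estimator, one that is computed by convex optimization. Compared with \eqref{eq:cm}, the term that depends on the tails disappears and $\log p$ enters additively. The admissible dimension grows from $\log p=o(n^{2d\min(\alpha,1)/(2d+1)})$ to $\log p=o(n)$.

Finally, the rate can be attained without knowing $q$ or $\varepsilon$.

\begin{corollary}\label{cor:adapt}
Suppose that Assumptions \ref{a:smooth}--\ref{a:error} hold, $\TV(Q,P)\le\varepsilon$, and $\psi:=q\rho_n^2+\varepsilon^\gamma\le\delta_0^2/2$.

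(i) Under vertical contamination, the estimator that retains all pairs and uses $\lambda=\rho_n$ has squared error at most $2M^2\psi$ with probability at least $1-4\exp(-n\rho_n^2)$.

(ii) Under general contamination, there is an estimator using neither $q$ nor $\varepsilon$ whose squared error is at most $18M^2\psi$ with probability at least $1-4(1+\log_2n)\exp(-n\rho_n^2)$.
\end{corollary}

\section{Summary and Conclusions}\label{sec:summary}

We have determined the minimax rate of the sparse additive model under contamination. The tails of errors that are independent of the covariates do not affect this rate. Arbitrary outliers add the term $\varepsilon^\gamma$, which depends on the smoothness of the components but not on their number.

Some questions remain. With corrupted covariates and growing $q$, our polynomial-time guarantee at the optimal rate needs a bounded joint density and $q\le\rho_n^{-c_*}$, where $c_*$ is small and has not been optimized. The conditional hardness results for robust sparse linear regression \cite{bb} suggest that some restriction on $q$ is necessary, but we have not proved this for additive models. Our procedures also use the smoothness class and bounds on the constants in the assumptions. The study is theoretical, and practical choices of $A$, $L_0$ and the selection threshold deserve a numerical investigation.

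\newpage
\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We verify Facts 1 and 2, establish four lemmas, and then prove the theorems and corollaries. The constants $C,C_1,C_2,\ldots$ depend only on $(d,s,L,K)$. In particular, they do not depend on $A$ or $M$. The value of $C$ may change between occurrences.

\begin{proof}[Proof of Facts 1 and 2]
For $f\in\mathcal H$, there is a piecewise polynomial $f^*$ of degree at most $r$ on the dyadic intervals of length $2^{-l}$ with $\|f-f^*\|_{L_s}\le C(d,s)L2^{-ld}$. This is the standard consequence of Whitney's inequality \cite[Chapters 7 and 12]{dl}. Each $B_{li}$ is orthogonal to $f^*$, is supported on one such interval, and is bounded by a constant times $2^{l/2}$. H\"older's inequality on each interval bounds $\|\beta_l(f)\|_{\ell^s}$ by a constant times $2^{-l(1/2-1/s)}\|f-f^*\|_{L_s}$. This gives $J(f)\le C_0L$. Also, $\Pi_lf\to f$ uniformly because $f$ is continuous.

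The first bound in \eqref{eq:fact2} follows from $\|\beta_l\|_{\ell^2}\le\{(r+1)2^l\}^{1/2-1/s}\|\beta_l\|_{\ell^s}$. At most $r+1$ basis functions of each level are nonzero at a given point. Hence the level-$l$ part of $f$ is bounded by $C2^{-la}J(f)$, and summing over levels gives the second and third bounds. Together they imply $\|f\|_\infty\le C\{2^{l/2}\|f\|+2^{-la}J(f)\}$. Taking $2^l\asymp t^{-2/(2a+1)}$ gives \eqref{eq:interp}.
\end{proof}

Until the end of the proof of Theorem \ref{thm:upper}, its hypotheses are in force. Define
\[
h=\delta^{2/(2a+1)},\qquad \eta=h^a .
\]
We have $\varepsilon\le\delta^{2/\gamma}=h^{a+1}$, $\lambda^2\le\delta^2\le h^{a+1}$ and $n\le3N$. Therefore
\begin{equation}\label{eq:ids}
\delta^2=\eta^2h=\eta h^{a+1},\qquad k/N\le9h^{a+1}.
\end{equation}
We take $\delta_0$ small enough that $h\le1/e$ and $2k<N$. For $f\in\F$, the definition of $\F$ and \eqref{eq:interp}, used with $t=\delta$ and with $t=\lambda$, give
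\begin{equation}\label{eq:class}
\begin{gathered}
\sum_j\|f_j\|\le\sqrt q\,\delta,\qquad \sum_jJ(f_j)\le q,\\
\max_j\|f_j\|_\infty\le C\eta,\qquad \sum_j\|f_j\|_\infty\le Cq\lambda^{2a/(2a+1)} .
\end{gathered}
\end{equation}
By \eqref{eq:fact2}, the function classes used below are separable in the uniform norm, so all suprema can be taken over countable sets.

Couple each observation maximally with a draw from $P$. This produces an i.i.d.\ \emph{clean sample} from $P$, and each observation differs from its clean counterpart independently with probability at most $\varepsilon$. Under vertical contamination we couple conditionally on $X$, so that all covariates agree. By Chernoff's bound,
\begin{equation}\label{eq:count}
\PP(\text{more than $k$ observations differ})\le e^{-n(2\varepsilon+\lambda^2)+(e-1)n\varepsilon}\le e^{-n\lambda^2}.
\end{equation}
Let $D_i^\circ f$ be the differences computed from the clean covariates, and let $\zeta_i$ be the differences of the clean errors. We omit the index $i$ for a generic copy. The variable $\zeta$ is symmetric and independent of the clean covariates. Assumption \ref{a:design}(i) gives
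\begin{equation}\label{eq:riesz}
2K^{-1}\|f\|^2\le\E(D^\circ f)^2\le2K\|f\|^2 .
\end{equation}

We use two concentration inequalities, each with a universal constant $C$ and valid for all $t>0$.

\emph{Talagrand's inequality} \cite{bousquet}. Let $Z$ be the supremum of the absolute difference between the sample mean of $N$ i.i.d.\ observations and the expectation, over a countable class of functions that are bounded by $b$ and have second moments at most $\nu^2$. With probability at least $1-e^{-t}$,
\begin{equation}\label{eq:tal}
Z\le2\E Z+C\big(\nu\sqrt{t/N}+bt/N\big).
\end{equation}

\emph{Matrix Bernstein inequality} \cite[Theorem 1.6]{tropp}. Let $Z_1,\ldots,Z_n$ be i.i.d.\ centered square matrices of order $m'$. Suppose that $\|Z_1\|_{\rm op}\le b$, and that $\E Z_1Z_1^\top$ and $\E Z_1^\top Z_1$ have norms at most $\nu^2$. With probability at least $1-2m'e^{-t}$,
\begin{equation}\label{eq:bern}
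\Big\|\frac1n\sum_iZ_i\Big\|_{\rm op}\le C\big(\nu\sqrt{t/n}+bt/n\big).
\end{equation}

The first lemma is a maximal inequality that does not involve the tails of the errors.

\begin{lemma}\label{lem:max}
Let $\phi(z,t)$ be measurable and $1$-Lipschitz in $t$, with $\phi(z,0)=0$. With probability at least $1-e^{-n\lambda^2}$,
\[
Z:=\sup_{f\in\F}\Big|\frac1N\sum_{i=1}^N\phi(\zeta_i,D_i^\circ f)-\E\phi(\zeta,D^\circ f)\Big|\le C_1\delta^2 ,
\]
where $C_1$ does not depend on $\phi$.
\end{lemma}

\begin{proof}
Let $\tau_1,\ldots,\tau_N$ be independent random signs. Let $U_j$ be the supremum of $|N^{-1}\sum_i\tau_iD_i^\circ f_j|$ over functions $f_j\in\G$ of the $j$-th coordinate with $\|f_j\|+\lambda J(f_j)\le1$. By \eqref{eq:fact2}, such a function has $\|\beta_l(f_j)\|_{\ell^2}\le\min(1,C2^{-ld}/\lambda)$. Apply the Cauchy--Schwarz inequality on $\G_0$ and on each level, and use \eqref{eq:riesz} for each basis function. Since $d>1/2$ and $n^{-d/(2d+1)}\le\lambda\le1$,
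\[
\E U_j\le\frac{C}{\sqrt N}\Big\{1+\sum_{l\ge0}2^{l/2}\min\big(1,2^{-ld}/\lambda\big)\Big\}\le\frac{C\lambda^{-1/(2d)}}{\sqrt N}\le C\lambda .
\]
These functions are bounded by $C/\lambda$, by \eqref{eq:interp} with $t=1$. Use \eqref{eq:tal} with $t=n\lambda^2y$, where $y\ge1$, and note that $n\lambda^2\ge1+\log p$. This gives
\[
\PP\Big(\max_jU_j>C\lambda y\Big)\le pe^{-n\lambda^2y}\le e^{-y},
\]
and hence $\E\max_jU_j\le C\lambda$. Symmetrization and the contraction inequality \cite[Theorem 4.12]{lt} now yield
\[
\E Z\le4\,\E\sup_{f\in\F}\Big|\frac1N\sum_i\tau_iD_i^\circ f\Big|\le4\,\E\max_jU_j\cdot\sup_{f\in\F}\frac{\Pen(f)}{\lambda}\le C\delta^2 .
\]
By \eqref{eq:class} and \eqref{eq:riesz}, inequality \eqref{eq:tal} applies to $Z$ with $b=Cq$ and $\nu=C\delta$. With $t=n\lambda^2$, its deviation term is at most $C(\delta\lambda+q\lambda^2)\le C\delta^2$.
\end{proof}

The second lemma explains why the contamination term is free of $q$. A function in $\F$ is rarely much larger than the bound $C\eta$ on a single one of its components.

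\begin{lemma}\label{lem:tail}
Let $b=3(2a+1)/(2a)$. There is a constant $C_2$ such that, for every $f\in\F$,
\[
\E(|D^\circ f|-C_2\eta)_+\le C\delta^2,\qquad \E|D^\circ f|^b\le C\delta^3 .
\]
\end{lemma}

\begin{proof}
Put $\bar f_j=f_j-\int f_j\,d\pi_j$. By \eqref{eq:class}, $|\bar f_j|\le\eta_1:=C\eta$, and we may take $\eta_1\ge\eta$. Let $y=\log(1/h)\ge1$ and $u_j=\exp\{\pm y\bar f_j/(K\eta_1)\}$, with the same sign for all $j$. We have $e^{yx}\le1+yx+e^yx^2$ for $|x|\le1$, and $\int\bar f_j^2\,d\pi_j\le K\|f_j\|^2$. Therefore
\[
\int u_j^K\,d\pi_j\le\exp\Big(\frac{K\|f_j\|^2}{h\eta_1^2}\Big).
\]
Since $\|f\|^2\le\delta^2=h\eta^2$, Assumption \ref{a:design}(ii) gives $\E\prod_ju_j(X_j)\le eK$. By Markov's inequality, $|\sum_j\bar f_j(X_j)|$ exceeds $K\eta_1t$ with probability at most $2eKh^t$. The centering constants cancel in $D^\circ f$, so
\[
\PP(|D^\circ f|>2K\eta_1t)\le4eKh^t,\qquad t\ge0 .
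\]
Take $C_2\eta=2K\eta_1(a+1)$. Integrating over $t\ge a+1$ bounds the first expectation by $C\eta h^{a+1}=C\delta^2$. Since $h^t\le e^{-t}$, the second expectation is at most $C\eta^b=C\delta^3$.
\end{proof}

For semidefinite trimming we need an algebraic substitute for this tail bound. For $z\in\mathbb R^p$, write $e_v(z)=\sum_{|T|=v}\prod_{j\in T}z_j$ and $z^2=(z_1^2,\ldots,z_p^2)$.

\begin{lemma}\label{lem:sym}
There is a constant $C(v)$ such that, whenever $B>0$ and $\max_j|z_j|\le B$,
\[
\Big|\sum_jz_j\Big|\le C(v)\Big[B+B^{1-2v}\big\{e_v(z)^2+e_v(z^2)\big\}\Big].
\]
\end{lemma}

\begin{proof}
Let $S_i=\sum_jz_j^i$. By Newton's identities, $v!\,e_v(z)-S_1^v$ is a linear combination of products of power sums of total degree $v$. The coefficients depend only on $v$, and each product contains some $S_i$ with $i\ge2$. Since $|S_i|\le S_2^{i/2}$ for $i\ge2$, there is $c=c(v)\in(0,1)$ such that, for every real vector $z$,
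\begin{equation}\label{eq:newton}
S_2\le cS_1^2\quad\Longrightarrow\quad v!\,|e_v(z)|\ge|S_1|^v/2 .
\end{equation}
We may assume that $|S_1|>B/c$. If $S_2\le cS_1^2$, then \eqref{eq:newton} gives $S_1^{2v}\le C(v)e_v(z)^2$. Otherwise $S_2>cS_1^2>B^2/c$, and so $S_4\le B^2S_2\le cS_2^2$. Applying \eqref{eq:newton} to $z^2$ then gives $v!\,e_v(z^2)\ge S_2^v/2\ge c^vS_1^{2v}/2$. In both cases the claim follows from $|S_1|\le B^{1-2v}S_1^{2v}$.
\end{proof}

Let $\Lambda^\circ$ be the leverage of all $N$ pairs of the clean sample.

\begin{lemma}\label{lem:lev}
In each of the cases (a)--(d), the following hold together with probability at least $1-3e^{-n\rho_n^2}$: at most $k$ observations differ from the clean sample, $|I|\ge N-2k$, and $\Lambda^\circ+\Lambda(I)\le C\delta^2$.
\end{lemma}

\begin{proof}
We work on the event that at most $k$ observations differ, see \eqref{eq:count}, and on the event of Lemma \ref{lem:max} for $\phi(z,t)=(|t|-C_2\eta)_+$. By Lemma \ref{lem:tail} and \eqref{eq:ids},
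\[
\Lambda^\circ\le\frac kNC_2\eta+\sup_{f\in\F}\frac1N\sum_{i=1}^N(|D_i^\circ f|-C_2\eta)_+\le C\delta^2 .
\]

In case (a), the uncorrupted pairs form a set of size at least $N-k$ whose leverage is at most $\Lambda^\circ$. Thus $\Lambda(I)\le\Lambda^\circ$. In case (b), the covariates are clean and $\Lambda(I)=\Lambda^\circ$. In case (c), $k/N\le9\lambda^{2/\gamma}$, and the last bound in \eqref{eq:class} gives
\[
\Lambda(I)\le C\lambda^{(2a+2)/(2a+1)}\,q\lambda^{2a/(2a+1)}=C\delta^2 .
\]

It remains to treat case (d). If $p<v$, then $|f|\le C\eta$ for all $f\in\F$, and \eqref{eq:ids} gives the result. Assume that $p\ge v$. Since $\sum_i(1-w_i)\le k$, at most $2k$ weights are below $1/2$. Hence $|I|\ge N-2k$.

\medskip
\emph{Step 1: The value of the program.} The entries of $\Psi$ are orthonormal for Lebesgue measure on $[0,1]^p$, because the entries of $\mathbf B_l$ are orthonormal and have zero integrals. The density bound therefore gives $\Sigma:=\E\Psi(X)\Psi(X)^\top\preceq K\,\mathrm{Id}$ under $P$. Let $\Sigma+\Gamma^\circ$ be the average of $\Psi\Psi^\top$ over the clean sample.

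By \eqref{eq:fact2}, $\|\Psi_T\|_{\ell^2}^2\le Cm^v$. Thus $\E\{\|\Psi_{T'}\|_{\ell^2}^2\Psi_T\Psi_T^\top\}\preceq Cm^v\,\mathrm{Id}$, and \eqref{eq:bern} applies to each block $\Gamma^\circ_{TT'}$ with $b$, $\nu^2$ and $m'$ all at most $Cm^v$. There are at most $p^{2v}$ blocks. Since $\lambda^2\ge1/n$ and $\delta\le1$, we have $q\le n$ and $1/h\le n$. It follows that $m\le2q^{1/a}/h\le2n^{1+1/a}$ and $\log(pm)\le Cn\rho_n^2$. A union bound shows that, with probability at least $1-e^{-n\rho_n^2}$,
\[
\max_{T,T'}\|\Gamma^\circ_{TT'}\|_{\rm op}\le C\big(m^{v/2}\rho_n+m^v\rho_n^2\big).
\]

Give weight one to the uncorrupted observations and weight zero to the others. The weighted matrix in \eqref{eq:sdp} is then at most $\Sigma+\Gamma^\circ\preceq K\,\mathrm{Id}+\Gamma^\circ$. So the optimal value satisfies
\[
t\le K+Cq^v\big(m^{v/2}\rho_n+m^v\rho_n^2\big)\le C\big(1+q^{2v}m^v\rho_n^2\big).
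\]
The condition $q\le\rho_n^{-c_*}$ says that $q^{v(2a+1)/a}\rho_n^2\le\rho_n^{2/\gamma}$, and $\rho_n^{2/\gamma}\le\delta^{2/\gamma}=h^{a+1}$. Using $hm\le2q^{1/a}$ and $v\ge a+1$, we conclude that
\begin{equation}\label{eq:value}
th^v\le C\big(h^v+q^{v(2a+1)/a}\rho_n^2\big)\le Ch^{a+1}.
\end{equation}

\medskip
\emph{Step 2: From the program to the leverage.} Let $(t,w,\Gamma)$ be the solution of \eqref{eq:sdp}, and fix $f\in\F$. Write $z_j(x)=\Pi_lf_j(x_j)=\theta_j^\top\mathbf B_l(x_j)$. By \eqref{eq:fact2} and \eqref{eq:class},
\[
\sum_j\|f_j-\Pi_lf_j\|_\infty\le Cqm^{-a}\le C\eta,\qquad\text{and hence}\qquad \max_j|z_j(x)|\le C\eta .
\]
Put $\theta_T=\bigotimes_{j\in T}\theta_j$, so that $\prod_{j\in T}z_j(x)=\theta_T^\top\Psi_T(x)$. Lemma \ref{lem:sym} gives
\begin{equation}\label{eq:point}
|f(x)|\le C\eta+C\eta^{1-2v}W(x),\qquad
W(x)=\Big\{\sum_T\theta_T^\top\Psi_T(x)\Big\}^2+\sum_T\big\{\theta_T^\top\Psi_T(x)\big\}^2 .
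\end{equation}
Since $\|\theta_j\|_{\ell^2}\le\|f_j\|$, we have $\sum_T\|\theta_T\|_{\ell^2}^2\le\delta^{2v}$ and $(\sum_T\|\theta_T\|_{\ell^2})^2\le q^v\delta^{2v}$. Apply the matrix inequality in \eqref{eq:sdp} to the stacked vector $(\theta_T)_T$, and then to each block $\theta_T$ separately. Each of the two parts of $W$ has weighted average at most $2t\delta^{2v}$. Therefore
\[
\frac1n\sum_{i:\,w_i\ge1/2}W(X^{(i)})\le8t\delta^{2v}.
\]
Now sum \eqref{eq:point} over the observations in at most $k$ retained pairs. By \eqref{eq:ids} and \eqref{eq:value},
\[
\Lambda(I)\le C\eta\frac kN+C\eta^{1-2v}t\delta^{2v}=C\eta\Big(\frac kN+th^v\Big)\le C\eta h^{a+1}=C\delta^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We localize by convexity, as in \cite{vdg}. Let $M>\max(1,2L_0)$ be a constant, to be fixed in Step 4. We work on the event of Lemma \ref{lem:lev} and on the event of Lemma \ref{lem:max} for
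\[
\phi(z,t)=M^{-1}\{V(z-Mt)-V(z)\}.
\]
Their intersection has probability at least $1-4e^{-n\rho_n^2}$. We show that $\|\widehat g-g\|_{\F}\le M$ there, which implies the theorem.

\medskip
\emph{Step 1: Localization.} The formula in \eqref{eq:crit} defines a convex function $F$ on all additive functions with components in $\G$. Projection by $\Pi_{l_n}$ increases neither $\|\cdot\|$ nor $J$. By Fact 1, the function with components $\Pi_{l_n}g_j$ is feasible, and its penalty is at most $\Pen(g)$. By \eqref{eq:fact2}, it is within $Cq/n\le C\delta^2$ of $g$ in the uniform norm. Since $V$ is Lipschitz,
\[
F(\widehat g)\le F(g)+C\delta^2 .
\]
An optimization error of $1/n\le\delta^2$ changes only the constant.

Suppose that $\|\widehat g-g\|_{\F}>M$. Choose $t\in(0,1)$ so that $\Delta=t(\widehat g-g)$ has $\|\Delta\|_{\F}=M$. By convexity,
\begin{equation}\label{eq:basic}
F(g+\Delta)-F(g)\le C\delta^2 .
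\end{equation}
Put $x=\|\Delta\|/\delta$ and $y=\Pen(\Delta)/\delta^2$. Since $J(\Delta_j)\le2L_0<M$ for all $j$, we have $M=\max(x,y)\le x+y$. Below, expectations are over a new clean pair, with $\Delta$ held fixed.

\medskip
\emph{Step 2: Removing the outliers.} Let $G$ be the set of uncorrupted pairs in $I$. Then $|I\setminus G|\le k$ and $N-|G|\le3k$. For $i\in G$, we have $\widetilde Y_i-D_ig=\zeta_i$ and $D_i\Delta=D_i^\circ\Delta$. Define $R(t)=\E\{V(\zeta-t)-V(\zeta)\}$, which is finite because $V$ is Lipschitz. Since $\Delta/M\in\F$, Lemmas \ref{lem:max} and \ref{lem:lev} give
\begin{align}
&\frac1N\sum_{i\in I}\big\{V(\widetilde Y_i-D_ig-D_i\Delta)-V(\widetilde Y_i-D_ig)\big\}\notag\\
&\qquad\ge\frac1N\sum_{i=1}^N\big\{V(\zeta_i-D_i^\circ\Delta)-V(\zeta_i)\big\}-M\Lambda(I)-3M\Lambda^\circ\notag\\
&\qquad\ge\E R(D^\circ\Delta)-CM\delta^2 .\label{eq:loss}
\end{align}

\medskip
\emph{Step 3: Curvature and penalty.} The function $R$ is convex with $R(0)=0$, and it is even because $\zeta$ is symmetric. Hence $R\ge0$. Since $V'$ and $V''$ are bounded, we may differentiate under the expectation. For $|t|\le1$, Assumption \ref{a:error} gives
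\[
R''(t)=\E V''(\zeta-t)\ge\omega\{1+(\sigma+1)^2\}^{-3/2}=:2\kappa .
\]
Thus $R(t)\ge\kappa(t^2-|t|^b)$ for all real $t$, where $b>2$ is the exponent in Lemma \ref{lem:tail}. Put $c=2\kappa/K$. By \eqref{eq:riesz}, Lemma \ref{lem:tail} and $\kappa\le1$,
\begin{equation}\label{eq:curv}
\E R(D^\circ\Delta)\ge cx^2\delta^2-C_3M^b\delta^3 .
\end{equation}

Let $\Delta_{\mathcal S}$ be the sum of the components $\Delta_j$ with $g_j\ne0$. There are at most $q$ of them, so
\[
\Pen(\Delta_{\mathcal S})\le\lambda\sqrt q\,\|\Delta\|+2L_0q\lambda^2=(x+2L_0)\delta^2 .
\]
The triangle inequality then yields
\begin{equation}\label{eq:pen}
\Pen(g+\Delta)-\Pen(g)\ge\Pen(\Delta)-2\Pen(\Delta_{\mathcal S})\ge(y-2x-4L_0)\delta^2 .
\end{equation}

\medskip
\emph{Step 4: Choice of constants.} Combine \eqref{eq:basic}--\eqref{eq:pen} and divide by $\delta^2$. Since $M\ge1$,
\[
cx^2+Ay\le2Ax+4AL_0+C_4M+C_3M^b\delta .
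\]
Set $A_0=2C_4$. Given $A\ge A_0$, choose $M>\max(1,2L_0)$ such that
\[
\frac{AM}{2}>\frac{9A^2}{4c}+4AL_0+1 ,
\]
and then choose $\delta_0$ so small that $C_3M^b\delta_0\le1$. Using $M\le x+y$, we obtain
\[
\frac{AM}{2}\le A(x+y)-C_4M\le3Ax-cx^2+4AL_0+1\le\frac{9A^2}{4c}+4AL_0+1 .
\]
This contradicts the choice of $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to prove the bound for each of the three terms of the rate separately. Fix an infinitely differentiable function $\varphi$ with compact support in $(0,1)$, zero integral and $\|\varphi\|=1$. For an integer $m\ge1$, put $\varphi_{mi}(x)=\varphi(mx-i+1)$, $1\le i\le m$. These functions have disjoint supports, and $\|\varphi_{mi}\|^2=1/m$. Consider functions of either of the forms
\begin{equation}\label{eq:bumps}
f=c_1m^{-d}\sum_{i=1}^m\tau_i\varphi_{mi}\quad(0\le\tau_i\le1),\qquad f=c_1m^{-a}\varphi_{mi}.
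\end{equation}
Both satisfy $\|f^{(r)}\|_{L_s}\le Cc_1m^{-u}$ and $\|f^{(r+1)}\|_{L_s}\le Cc_1m^{1-u}$. The increment in Assumption \ref{a:smooth} is therefore at most $Cc_1m^{-u}\min(1,mt)\le Cc_1t^u$. So these functions belong to $\mathcal H$ when the constant $c_1>0$ is small.

In Steps 1 and 2 we take $Q=P$ and $\mu=-\E g(X)$. By Assumption \ref{a:design}(i), the Kullback--Leibler divergence between the samples generated by $g$ and $g'$ is then at most $nK\|g-g'\|^2/(2\sigma^2)$. We use Fano's inequality in the following form \cite{tsy}. Suppose that there are $H\ge16$ hypotheses with pairwise divergences at most $(\log H)/4$. Then, under one of them, any given estimator errs by at least half their minimum distance with probability at least $1/2$.

\medskip
\emph{Step 1: The nonparametric term.} Let $m=\lceil32n^{1/(2d+1)}\rceil$, and use the first form in \eqref{eq:bumps} for each of the first $q$ components. The Varshamov--Gilbert bound \cite[Lemma 2.9]{tsy} provides at least $2^{qm/8}$ vectors in $\{0,1\}^{qm}$ with pairwise Hamming distances at least $qm/8$. The squared distances between the resulting functions lie between $c_1^2qm^{-2d}/8$ and $c_1^2qm^{-2d}$. Since $n\le m^{2d+1}$, the divergences are at most $Kc_1^2qm/(2\sigma^2)$. For small $c_1$, Fano's inequality gives the term $qn^{-2d/(2d+1)}$.

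\medskip
\emph{Step 2: The selection term.} Let $p_0$ be a large absolute constant. If $p\le\max(n^2,p_0)$, then $\log p\le Cn^{1/(2d+1)}$ and Step 1 suffices. Otherwise, $q\rho_n^2\le1$ gives $q\le n<\sqrt p$ and $\log p\le n$. For $p\ge4q$, there are at least $\exp\{0.2\,q\log(p/q)\}$ vectors $\tau\in\{0,1\}^p$ with exactly $q$ ones and pairwise Hamming distances at least $q/2$ \cite[Lemma 4.10]{massart}. Their number $H$ thus satisfies $\log H\ge0.1\,q\log p$. Take $g_j=c_1(n^{-1}\log p)^{1/2}\tau_j\varphi$. The squared distances lie between $c_1^2q\log p/(2n)$ and $2c_1^2q\log p/n$. For small $c_1$, Fano's inequality gives the term $q\log p/n$.

\medskip
\emph{Step 3: The contamination term.} Let $\varepsilon>0$ and $m=\lceil\varepsilon^{-1/(a+1)}\rceil$. Choose $i$ such that $X_1$ falls in $((i-1)/m,i/m)$ with probability at most $1/m$, and put $g^*(x)=c_1m^{-a}\varphi_{mi}(x_1)$. Let $P_0$ and $P_1$ be the distributions with $\mu=0$ and regression functions $0$ and $g^*$. For small $c_1$,
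\[
\TV(P_0,P_1)\le\frac{\E|g^*(X)|}{\sigma\sqrt{2\pi}}\le\frac{c_1\|\varphi\|_\infty}{\sigma}m^{-a-1}\le\varepsilon,
\qquad
\|g^*\|^2=c_1^2m^{-2a-1}\ge c_1^22^{-2a-1}\varepsilon^\gamma .
\]
The distribution $Q=P_1$ is an admissible vertical contamination of both $P_0$ and $P_1$. Under this $Q$, any estimator is at distance at least $\|g^*\|/2$ from one of the two regression functions with probability at least $1/2$.

For Huber's model, let $Q$ have density $\max(dP_0,dP_1)/\{1+\TV(P_0,P_1)\}$. Then $Q\ge(1-\varepsilon)P_0$ and $Q\ge(1-\varepsilon)P_1$. Thus $Q$ is an $\varepsilon$-mixture for both distributions, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:select}]
On the event $\|\widehat g-g\|\le M\delta$, every component satisfies $\|\widehat g_j-g_j\|\le M\delta$. Null components are therefore removed, and components with $\|g_j\|>2M\delta$ are kept. The kept components contribute at most $M^2\delta^2$ in total to the squared error. At most $q_1$ nonzero components are removed, and each contributes at most $4M^2\delta^2$. The last assertion follows from case (c) of Theorem \ref{thm:upper}.
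\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
The estimator in (i) does not involve $q$ or $\varepsilon$. Apply case (b) of Theorem \ref{thm:upper} with $q$ replaced by $q+\lceil\varepsilon^\gamma/\rho_n^2\rceil$. Then $\varepsilon^\gamma\le\delta^2\le2\psi$.

For (ii) we use Lepski's method. Consider the integers $i\ge0$ with $\delta_i^2:=2^i\rho_n^2\le\delta_0^2$; there are at most $1+\log_2n$ of them. Let $\widehat g^{(i)}$ be the estimator with exact trimming, computed with $\lambda=\rho_n$ and with $(2^i,\delta_i^{2/\gamma})$ in place of $(q,\varepsilon)$. Select the smallest $i$ such that $\|\widehat g^{(i)}-\widehat g^{(i')}\|\le2M\delta_{i'}$ for all $i'>i$.

Let $i_0$ be the first index with $\delta_{i_0}^2\ge\psi$, so that $\delta_{i_0}^2\le2\psi\le\delta_0^2$. Theorem \ref{thm:upper} applies to every $i\ge i_0$. By a union bound, $\|\widehat g^{(i)}-g\|\le M\delta_i$ for all these $i$ with the stated probability. On that event the selected index is at most $i_0$, and the selected estimator is within $3M\delta_{i_0}$ of $g$.
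\end{proof}

\end{document}
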